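# Minimax Optimal Multi-Label Learning with Multiple Complementary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—In *multi-label learning with multiple complementary labels* (ML-MCL), an instance is annotated with a random set of irrelevant labels whose size follows a distribution $p(s)$. Gao, Zhu, Xu and Zhang stated a risk-consistent estimator for this problem with an $\mathcal O(1/\sqrt n)$ estimation error bound for every $p(s)$. We show that this guarantee does not hold, and we replace it by an optimal one under the same generation process. We construct a risk-consistent estimator whenever one exists. We then determine the minimax estimation error for every $p(s)$, number of labels $K$, sample size and model complexity. The bounds match up to universal constants if at most half of the labels of an instance are relevant. Without this restriction they match up to $\mathcal O(\sqrt{\log K})$, and up to universal constants for large $n$. In particular, binomially distributed sizes require exponentially many examples in $K$, while uniformly distributed sizes with the same mean require polynomially many. Finally, we give a *decoy-corrected loss* that avoids large complementary sets. If instances have at most $r$ relevant labels and every requested size is feasible, consistency holds exactly when $r-1$ labels are known to be irrelevant and sets of size at least $r$ occur.

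**Index Terms**—Complementary label learning, multi-label learning, risk-consistent estimator, estimation error bound, minimax lower bound.

## 1 Introduction

Multi-label learning (MLL) predicts the set of labels that are relevant to an instance [3]. Complete annotation requires a decision on every label, so cheaper forms of supervision are attractive. One of them is the *complementary label* (CL), which names a label that the instance does not have [2].

Gao et al. [1] introduced ML-MCL, in which a size $s$ is drawn from $p(s)$ and $s$ irrelevant labels are revealed uniformly at random. Their main results, Theorems 3 and 4, state that a certain loss has the same expectation as the supervised loss, and that its empirical minimizer has estimation error $\mathcal O(1/\sqrt n)$. No condition is placed on $p(s)$.

The difficulty is that the chance of revealing a given irrelevant label depends on how many irrelevant labels there are, and this number is hidden. We give a three-label example in which the error of the estimator of [1] converges to $1/3$. For many size distributions, no other estimator is consistent either. It is therefore necessary to ask which $p(s)$ permit learning, and at what rate.

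We answer both questions. Our contributions are as follows:

- We derive a risk-consistent estimator under a necessary and sufficient condition on $p(s)$, together with variants that trade bias for variance (Theorems 3 and 4).
- We prove that these estimators attain the minimax error, up to the factors stated in the abstract. The result also gives the order of the error that remains when consistency is impossible (Theorem 5 and Corollary 6).
- We find the exact number of decoy labels and CLs that restores consistency without large complementary sets. With more decoys we obtain the optimal rate (Theorems 7 and 8).

Section 2 discusses earlier work. Section 3 presents the estimators and the minimax theorem, and Section 4 treats decoys. Section 5 evaluates the bounds for specific size distributions, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

We review three lines of work that bear on our results.

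### 2.1 Multi-Label Learning

Generalization bounds for fully supervised MLL are studied in [4]. Unbiased losses are available when labels are flipped or omitted at known class-dependent rates [5], [6]. Coudray et al. [7] proved minimax lower bounds for the related binary problem of positive-unlabeled learning. Cohen et al. [8] considered learning from one uniformly chosen relevant label, and showed that additive agnostic guarantees for precision and recall are impossible. Their obstruction, an unknown set size, is also the one we meet. We quantify it for decomposable losses and arbitrary $p(s)$.

### 2.2 Complementary Label Learning in Multi-Class Classification

Ishida et al. [9], [10] obtained unbiased risk estimators from one CL. Feng et al. [11] extended them to sets of random size and proved an estimation error bound. In these works every instance has exactly $K-1$ irrelevant labels, so no count has to be estimated. Our weights for small complementary sets follow their inversion of uniform sampling.

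### 2.3 Multi-Labeled Complementary Label Learning

A single CL per instance was studied under uniform sampling in [2] and through a transition matrix in [12]. The closest work to ours is [1], whose generation process and risk we keep. More recently, ComRank [13] established Bayes consistency for a ranking surrogate, which is a different target from the risk considered here.

COMES [14] has estimation error bounds for the Hamming and ranking losses. It assumes that each irrelevant label is revealed with a probability that does not depend on the instance, and it uses the class priors. Under the process of [1], this probability varies with the number of relevant labels, so those bounds do not apply. We know of no earlier minimax analysis of this process.

## 3 Optimal Learning with Multiple Complementary Labels

We first fix the setting and identify what the data cannot reveal. We then construct the estimators, bound their error and prove their optimality.

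### 3.1 Preliminaries

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$. An instance $\boldsymbol x\in\mathcal X$ has relevant labels $Y$ and irrelevant labels $N=\mathcal Y\setminus Y$. We assume $1\le|Y|\le r$ for a known $r\le K-1$, and write
$$m=|N|,\qquad b=K-r,\qquad\text{so that } b\le m\le K-1 .$$
The choice $r=K-1$ is the setting of [1]. The risk of $\boldsymbol f:\mathcal X\to[0,1]^K$ is
$$R(\boldsymbol f)=\mathbb E\,\mathcal L(\boldsymbol f(\boldsymbol x),Y),\qquad \mathcal L(\boldsymbol f(\boldsymbol x),Y)=\sum_{y\in Y}\ell_y+\sum_{y\in N}\bar\ell_y, \tag{1}$$
where $\ell_y=\ell(f_y(\boldsymbol x))$ and $\bar\ell_y=\bar\ell(f_y(\boldsymbol x))$. Let $\boldsymbol f^*$ minimize $R$ over a class $\mathcal F$, and let $\mathcal G_y=\{f_y:\boldsymbol f\in\mathcal F\}$. We make two assumptions.

**(A1)** On the range of the model, $\ell$ and $\bar\ell$ are $1$-Lipschitz with values in $[0,1]$.

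**(A2)** For an integer $h\ge1$, the empirical Rademacher complexity of every $\mathcal G_y$ on any $t$ points, repetitions allowed, is at most $\sqrt{h/t}$.

The *mean absolute error* (MAE) loss, $\ell(z)=1-z$ and $\bar\ell(z)=z$, satisfies (A1). After rescaling, so does any bounded Lipschitz loss, including *binary cross entropy* (BCE) with outputs bounded away from $0$ and $1$. Assumption (A2) is the usual condition that turns a Rademacher bound into a $1/\sqrt n$ rate. It covers finite classes, VC classes, and norm-bounded linear models on bounded inputs.

We assume that minimizers exist and that classes are pointwise separable. The letter $c$ denotes a positive universal constant that may change between occurrences, $\asymp$ denotes equality up to universal constants, and $1/0=\infty$.

### 3.2 Data Generation Process

Let $p_j=p(s=j)$, $1\le j\le K-1$, be known. An annotation *request* draws $(\boldsymbol x,Y)$ and, independently, a size $s$. If $s\le m$, it returns $\boldsymbol x$ with a uniformly random $s$-subset $\bar Y$ of $N$. This gives Eq. (2) of [1]:
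$$\bar p(\boldsymbol x,\bar Y)=p_{|\bar Y|}\sum_{Y:\,Y\cap\bar Y=\emptyset}\binom{K-|Y|}{|\bar Y|}^{-1}p(\boldsymbol x,Y). \tag{2}$$
The total mass of Eq. (2) is $\Pr(s\le m)$, which can be less than one. When $s>m$, we say that the request *fails*, and nothing is recorded. The successful requests are thus independent draws from the normalization of Eq. (2). We let $n$ be the number of requests. If $p(s)$ is supported on $\{1,\dots,b\}$, no request fails.

We begin by showing that a new estimator is needed.

**Theorem 1.** *For $K=3$, $p_1=1$ and the MAE loss, there are a distribution and a class satisfying (A2) for which the estimation error of the empirical minimizer in [1, Theorem 4] converges almost surely to $1/3$.*

The proof is in Appendix A. No request fails in this example. The error in [1] arises in the proof of its Lemma 2, where $\sum_Yp(\boldsymbol x,Y)$ is replaced by $(2^K-2)p(\boldsymbol x,Y)$. The next lemma, also proved in Appendix A, gives an obstruction that applies to every method.

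**Lemma 2.** *Let $\mathcal X$ be a single point and let $b<j\le K-1$. Consider the two distributions under which $N$ is uniform among sets of size $j$ and of size $j-1$, respectively. The laws of $n$ requests under them are within total variation $np_j$.*

*For $j=K-1$, every learner has expected excess BCE risk at least $0.04(1-np_{K-1})$ over the Bayes predictor under one of them. This last bound also holds if infeasible sizes are redrawn or truncated.*

### 3.3 The Risk-Consistent Estimator

Sizes $j\le b$ are always feasible. A size $j>b$ is feasible exactly when $m\ge j$, so these sizes carry the information about $m$. This is the structure of current status data [16]. We combine it with inverse probability weighting [15] through the identity
$$\mathbb I[y\in N]=\frac bK+b\Big(\frac{\mathbb I[y\in N]}m-\frac1K\Big)+\sum_{j=b+1}^{m}\frac{\mathbb I[y\in N]}{m}.$$
Small sets estimate the first two terms, and large sets estimate the third. Define
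$$\mu=\sum_{j\le b}p_j,\qquad \nu=\sum_{j\le b}\frac{jp_j}{K-j},\qquad q(B)=\sum_{j\in B}jp_j .$$

Rare sizes would receive large weights, so we allow neighboring sizes to be pooled. For an integer $L\ge1$, let $\mathcal B_L$ be the possibly empty family of blocks
$$\{b+kL,\dots,b+(k+1)L-1\},\qquad 1\le k\le\lfloor r/L\rfloor-1 .$$
Fix $L$ and $\kappa\in\{0,1\}$. For a set $\bar Y$ of size $j$, put $\alpha=\mathbb I[j\le b]/\mu$ and
$$u_y=\begin{cases}\dfrac{\kappa b}{\nu(K-j)}\Big(\mathbb I[y\in\bar Y]-\dfrac jK\Big),& j\le b,\\[2mm] \dfrac{L}{q(B)}\,\mathbb I[y\in\bar Y],& j\in B\in\mathcal B_L,\\[2mm] 0,&\text{otherwise.}\end{cases}$$
Our loss is
$$\bar{\mathcal L}(\boldsymbol f(\boldsymbol x),\bar Y)=\sum_{y=1}^K\Big\{\alpha\Big(\frac rK\ell_y+\frac bK\bar\ell_y\Big)+u_y(\bar\ell_y-\ell_y)\Big\}. \tag{3}$$
A failed request has loss zero. Let $\bar R$ be the expected loss, $\bar R_n$ its average over the $n$ requests, and $\boldsymbol f_n$ a minimizer of $\bar R_n$ over $\mathcal F$.

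**Theorem 3.** *Suppose that $\mu>0$ and $q(B)>0$ for all $B\in\mathcal B_L$. Then every $\boldsymbol f\in\mathcal F$ satisfies*
$$|\bar R(\boldsymbol f)-R(\boldsymbol f)|\le\beta:=2(L-1)+2(1-\kappa)\frac{br}K .$$
*In particular, $L=\kappa=1$ gives $\bar R=R$ provided that*
$$\mu>0\quad\text{and}\quad p_j>0\ \text{ for all } b<j\le K-1. \tag{4}$$
*If (4) fails, the MAE risk has no risk-consistent estimator.*

The proof is in Appendix B. In the unrestricted setting $r=K-1$, the risk-consistent loss is simply
$$\frac{\mathbb I[|\bar Y|=1]}{p_1}\sum_{y=1}^K\ell_y+\frac1{|\bar Y|\,p_{|\bar Y|}}\sum_{y\in\bar Y}(\bar\ell_y-\ell_y).$$

### 3.4 Estimation Error Bound

The variance and the range of Eq. (3) are controlled by
$$V=\frac{K^2}\mu+\frac{\kappa b^2}\nu+KL^2\sum_{B\in\mathcal B_L}\frac1{q(B)},\qquad U=\max_{\bar Y}\Big(K\alpha+2\sum_y|u_y|\Big).$$

**Theorem 4.** *Under (A1), (A2) and the hypotheses of Theorem 3,*
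$$\mathbb E R(\boldsymbol f_n)-R(\boldsymbol f^*)\le2\beta+6\sqrt{hV/n}.$$
*For any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(\boldsymbol f_n)-R(\boldsymbol f^*)\le2\beta+12\sqrt{\frac{hV}n}+\sqrt{\frac{10V\log(1/\delta)}n}+\frac{3U\log(1/\delta)}n .$$

The proof is in Appendix C.

### 3.5 Minimax Optimality

Fix $K$, $r$, $h$ and $p(s)$. The best estimation error that can be guaranteed under our assumptions is
$$\mathcal M_n=\sup_{\mathcal X,\mathcal F,\ell,\bar\ell}\ \inf_{\hat{\boldsymbol f}}\ \sup_{p(\boldsymbol x,Y)}\ \big\{\mathbb ER(\hat{\boldsymbol f})-R(\boldsymbol f^*)\big\}.$$
The outer supremum is subject to (A1) and (A2), and the inner one to $1\le|Y|\le r$. The infimum is over all learners, possibly randomized, that map $n$ requests to an element of $\mathcal F$. Set
$$W_L=\sqrt{\frac{Kh}n\sum_{B\in\mathcal B_L}\frac1{q(B)}},\qquad \Lambda=\Big\lceil\log_2\frac Kb\Big\rceil,$$
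$$\Psi_1=K\min\Big\{1,\sqrt{\frac h{n\mu}}\Big\},\qquad \Psi_2=b\min\Big\{\frac rK,\sqrt{\frac h{n\nu}}\Big\},\qquad \Psi_3=\max_{L\ge1}L\min\{1,W_L\}.$$
The following is our main result.

**Theorem 5.** *For all $K$, $r$, $h$, $n$ and $p(s)$,*
$$c\Big(\Psi_1+\Psi_2+\frac{\Psi_3}{\sqrt\Lambda}\Big)\le\mathcal M_n\le10\,(\Psi_1+\Psi_2+\Psi_3).$$
*Hence $\mathcal M_n\asymp\Psi_1+\Psi_2+\Psi_3$ for every $n$ when $r\le K/2$. The same equivalence, still with universal constants, holds for every $r$ once $n$ exceeds a threshold depending on $K$, $r$, $h$ and $p(s)$.*

The proof is in Appendix D. The upper bound is attained by minimizing Eq. (3), with $L$ the least integer such that $W_L\le1$, and with $\kappa=1$ exactly when $\sqrt{h/(n\nu)}\le r/K$.

The term $\Psi_1$ is the supervised error for $n\mu$ examples. The term $\Psi_2$ is the cost of finding which labels are irrelevant when their number is known. The term $\Psi_3$ is the cost of not knowing that number, and it vanishes in the multi-class case $r=1$.

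**Corollary 6.** *We have $\mathcal M_n\to0$ if and only if (4) holds. In that case, for all large $n$,*
$$\mathcal M_n\asymp\sqrt{\frac{hV^*}n},\qquad V^*=\frac{K^2}\mu+\frac{b^2}\nu+K\sum_{j=b+1}^{K-1}\frac1{jp_j}.$$
*If $\mu>0$ and the longest run of consecutive sizes in $\{b+1,\dots,K-1\}$ with $p_j=0$ has length $\gamma\ge1$, then $\mathcal M_n\asymp\gamma$ for all large $n$. If $\mu=0$, then $\mathcal M_n\asymp K$.*

## 4 Decoy-Corrected Loss

For $r\ge2$, condition (4) requires some requests for almost all labels. We now show how side information removes this requirement.

Suppose that a known set $Z\subset\mathcal Y$ of *decoy* labels is never relevant. For example, impossible categories may be added to the label list, in the spirit of target-decoy methods [18]. The decoys are counted in $K$ and are sampled like all other irrelevant labels. Their frequency in $\bar Y$ is informative about $m$, as in capture-recapture sampling [17]. Write $\mathcal M_n^Z$ for the minimax error over distributions with $Y\cap Z=\emptyset$.

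For a set of sizes $\mathcal S\subseteq\{r,\dots,b\}$ with $\rho=p(s\in\mathcal S)>0$, define the *decoy-corrected loss* (DCL)
$$\bar{\mathcal L}_{\rm DCL}=\frac{\mathbb I[|\bar Y|\in\mathcal S]}{\rho}\sum_{y=1}^K\big\{(1-w_y)\ell_y+w_y\bar\ell_y\big\}, \tag{5}$$
where $w_y=1$ for $y\in Z$. It is risk-consistent if $\mathbb E[w_y\mid Y,s=j]=\mathbb I[y\in N]$ for all $y$ and all $j\in\mathcal S$.

Write $(a)_i=a(a-1)\cdots(a-i+1)$. Choose $Z_1\subseteq Z$ with $|Z_1|=r-1$, and for $|\bar Y|=j\ge r$ put
$$\phi_a(\bar Y)=\sum_{i=1}^r(-1)^{i-1}\,\frac ri\binom{|\bar Y\cap Z_1|}{i-1}\frac{(a)_i}{(j)_i}.$$

**Theorem 7.** *Let $p(s)$ be supported on $\{1,\dots,b\}$ and let $|Z|<b$. Then $\mathcal M_n^Z\to0$ if and only if*
$$|Z|\ge r-1\quad\text{and}\quad p(s\ge r)>0 .$$
*In that case, DCL with $\mathcal S=\{r,\dots,b\}$ and $w_y=\mathbb I[y\in\bar Y]\phi_b(\bar Y)$ for $y\notin Z$ is risk-consistent, and its empirical minimizer has error $\mathcal O(1/\sqrt n)$.*

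The proof is in Appendix E. The theorem separates multiple CLs from a single CL: when $r\ge2$, one CL per instance is insufficient even with decoys.

The weights $\phi_b$ can be large. To reduce their variance, take $k$ further decoys $Z_2\subseteq Z\setminus Z_1$, fix $z\in Z_2$, and for $y\notin Z$ use
$$w_y=\mathbb I[y\in\bar Y]\Big\{\frac k{1+|\bar Y\cap(Z_2\setminus\{z\})|}+\mathbb I[\bar Y\cap Z_2=\emptyset]\,\phi_{b-k}(\bar Y)\Big\}. \tag{6}$$
The first term has the form of Chapman's estimator [17]. The second term is rarely active and cancels the bias of the first exactly.

**Theorem 8.** *Let $r\le j_0\le b$, let $k\ge2r(K/j_0)\log(4K/j_0)$, and suppose that $|Z|\ge k+r-1$. Let $\mathcal S=\{j:j_0\le j\le b-k\}$ have probability $\rho>0$. Then DCL with the weights (6) is risk-consistent, and its empirical minimizer satisfies*
$$\mathbb ER(\boldsymbol f_n)-R(\boldsymbol f^*)\le15K\sqrt{\frac{Kh}{j_0\rho n}} .$$
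*Conversely, if $p_j=1$ for some $j\le b$, $r\le K/4$ and $|Z|\le K/2$, then $\mathcal M_n^Z\ge c\min\{r,K\sqrt{Kh/(jn)}\}$.*

The proof is in Appendix E.

## 5 Case Studies

We evaluate the bounds analytically for several size distributions. Throughout, $2\le r\le K/2$.

**Sizes that are always feasible.** Suppose that $p(s)$ is supported on $\{1,\dots,b\}$, as in the single-CL model [2]. Then $W_{\lfloor r/2\rfloor}=\infty$, so $\mathcal M_n\ge cr$ for every $n$.

**Binomial sizes.** The experiments of [1] use $p_j=\binom Kj/(2^K-2)$. Here $\mu\ge1/2$, $\nu\ge1/(2K)$, and
$$\sum_{j>b}\frac1{jp_j}\asymp\frac{2^K}K\sum_{i=1}^{r-1}\binom Ki^{-1}\asymp\frac{2^K}{K^2}.$$
Thus $V^*\asymp2^K/K$ and $W_1^2\asymp2^Kh/(Kn)$. For $\varepsilon$ below a universal constant, the number of requests necessary and sufficient for error $\varepsilon$ is $\Theta(2^Kh/(K\varepsilon^2))$.

**Uniform sizes.** The distribution $p_j=1/(K-1)$ has the same mean $K/2$. Now $\mu\ge1/2$, $\nu\ge1/8$ and $V^*\asymp K^2$, so $\mathcal M_n\asymp K\min\{1,\sqrt{h/n}\}$. This is also the worst-case rate under full supervision, by Step 1 of Appendix D.

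**The best distribution under a budget.** Subject to $\mathbb Es\le\bar s$, where $\bar s\ge2$, the least value of $V^*$ has order $K^2(1+r/\bar s)$. The lower bound follows from $\mu\le1$ and $\nu\le\bar s/r$. For the upper bound, let $\eta=\min\{\bar s,r\}/(4K)$. Put mass $\eta$ on $b$, spread mass $\eta$ evenly over the larger sizes, and put the rest on $1$. Then $\mathbb Es\le1+2\eta K\le\bar s$ and $V^*\le2K^2+2Kr/\eta$.

**Binomial sizes with decoys.** Let $r\le K/48$, and apply Theorem 8 with $j_0=K/4$ and $k=23r$. Since $b-k\ge K/2$, Hoeffding's inequality gives $\rho\ge1/2-2e^{-K/8}\ge1/4$. Fewer than $24r$ decoys therefore reduce the error to at most $60K\sqrt{h/n}$.

## 6 Conclusion

We determined when ML-MCL admits a risk-consistent estimator, constructed one in all such cases, and characterized the minimax estimation error. The unknown number of relevant labels contributes a term that has no multi-class counterpart. This term can be controlled by the choice of $p(s)$, or avoided by using decoys.

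A gap of order $\sqrt{\log(K/(K-r))}$ remains at intermediate sample sizes when $r/K$ is close to one. The minimax results are worst-case statements about learners with output in $\mathcal F$, so they do not preclude good performance on particular datasets. The decoy results require annotators to sample decoys like other irrelevant labels, which we have not tested empirically.

## Appendix A: The Proofs of Theorem 1 and Lemma 2

*Proof of Theorem 1.* Let $\mathcal X$ be one point and $\mathcal F=[0,1]^3$, so that (A2) holds with $h=1$. Let $Y=\{1\}$ with probability $2/3$, and $Y=\{2,3\}$ otherwise. Each label is then the CL with probability $1/3$. The loss of [1, Theorem 3] is
$$\frac16\Big\{\sum_{y\notin\bar Y}\big(2(1-f_y)+f_y\big)+3\sum_{y\in\bar Y}f_y\Big\}.$$
Its empirical mean is affine in $f_y$ with slope $(4\hat p_y-1)/6$, where $\hat p_y\to1/3$ is the frequency of $y$ as a CL. Almost surely, the minimizer is eventually $(0,0,0)$, whose risk is $4/3$. The optimal prediction $(1,0,0)$ has risk $1$. □

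*Proof of Lemma 2.* Under both distributions, a request with $s<j$ returns a uniform $s$-subset of $\mathcal Y$, and a request with $s>j$ fails. The two samples can therefore be coupled to agree unless some request has $s=j$. For $j=K-1$, every other size is feasible under both distributions, so the treatment of infeasible sizes does not affect the coupling.

For $j=K-1$, each label is relevant with probability $1/K$ or $2/K$, respectively. The excess BCE risk of predicting $f_y$ when this probability is $a$ equals $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(f_y))\ge(\sqrt a-\sqrt{f_y})^2$. Summing over labels, the two excess risks of any prediction add up to at least $(\sqrt2-1)^2/2>0.08$. By the coupling, their expectations add up to at least $0.08(1-np_{K-1})$. □

## Appendix B: The Proof of Theorem 3

Condition on $(\boldsymbol x,Y)$. Given $s=j\le m$, a label $y$ lies in $\bar Y$ with probability $j\,\mathbb I[y\in N]/m$. With all weights equal to zero on failure, we get $\mathbb E\alpha=1$ and
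$$\mathbb Eu_y=\kappa b\Big(\frac{\mathbb I[y\in N]}m-\frac1K\Big)+\frac{\hat t}m\mathbb I[y\in N],\qquad \hat t=L\sum_{B\in\mathcal B_L}\frac{q(B\cap[1,m])}{q(B)} .$$

Let $t=m-b\le r-1$. Only blocks with index $k\le t/L$ contribute to $\hat t$, and each contributes at most $L$. Hence $\hat t\le t$. Every $k\ge1$ with $(k+1)L\le t+1$ indexes a block contained in $[1,m]$. Hence
$$\hat t\ge L\lfloor(t+1)/L\rfloor-L\ge t-2(L-1).$$

By Eqs. (1) and (3), $\mathbb E\bar{\mathcal L}-\mathcal L=\sum_ye_y(\bar\ell_y-\ell_y)$, where
$$e_y=\frac bK+\mathbb Eu_y-\mathbb I[y\in N]=-(1-\kappa)b\Big(\frac{\mathbb I[y\in N]}m-\frac1K\Big)-\frac{t-\hat t}m\mathbb I[y\in N].$$
Since $\sum_y|\mathbb I[y\in N]/m-1/K|=2(K-m)/K\le2r/K$, we have $\sum_y|e_y|\le\beta$. The bound follows from $|\bar\ell_y-\ell_y|\le1$.

For the converse, if $p_j=0$ for some $j>b$, the distributions of Lemma 2 have the same observations and different MAE risks at $\boldsymbol f=\boldsymbol 0$. If $\mu=0$, all distributions with $|Y|=r$ produce only failures, although their risk functions differ. □

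## Appendix C: The Proof of Theorem 4

We use a general lemma that also covers DCL.

**Lemma 9.** *Assume (A2). Let $\bar{\mathcal L}=\sum_y\varphi_y(f_y(\boldsymbol x),\bar Y)$, where $\varphi_y(\cdot,\bar Y)$ is $\lambda_y(\bar Y)$-Lipschitz and $\varphi_y=\lambda_y=0$ on failure. Suppose that $|\bar R-R|\le\beta$ on $\mathcal F$, $K\sum_y\mathbb E\lambda_y^2\le v$, and $\sum_y\lambda_y\le U$. Then the empirical minimizer has expected error at most $2\beta+\sqrt{2\pi hv/n}$. With probability at least $1-e^{-t}$, its error is at most*
$$2\beta+2\sqrt{2\pi hv/n}+\sqrt{2vt/n}+3Ut/n .$$

*Proof.* Let $\epsilon_i$ be independent uniform signs. We first show that for all $a_i\ge0$,
$$\mathbb E\sup_{g\in\mathcal G_y}\sum_i\epsilon_ia_ig(\boldsymbol x_i)\le\sqrt{\frac{\pi h}2\sum_ia_i^2}. \tag{7}$$
Repeat the point $\boldsymbol x_i$ exactly $\lfloor Ta_i^2\rfloor$ times, and let $S_i$ be the sum of the signs of its copies. The variable $S_i$ has the law of $\epsilon_i|S_i|$. Jensen's inequality and (A2) give
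$$\mathbb E\sup_g\sum_i\epsilon_i\,(\mathbb E|S_i|)\,g(\boldsymbol x_i)\le\mathbb E\sup_g\sum_iS_ig(\boldsymbol x_i)\le\sqrt{hT\sum_ia_i^2}.$$
As $T\to\infty$, we have $\mathbb E|S_i|/\sqrt T\to a_i\sqrt{2/\pi}$, which proves (7).

The estimation error is at most $2\beta+\Delta$, where
$$\Delta=\sup_{\boldsymbol f\in\mathcal F}\big\{(\bar R-\bar R_n)(\boldsymbol f)-(\bar R-\bar R_n)(\boldsymbol f^*)\big\}.$$
The contraction inequality [19] states that $\mathbb E\sup_g\sum_i\epsilon_i\psi_i(g(\boldsymbol x_i))\le\mathbb E\sup_g\sum_i\epsilon_ia_ig(\boldsymbol x_i)$ whenever $\psi_i$ is $a_i$-Lipschitz. We symmetrize, split the supremum over labels, and apply contraction and (7) conditionally on the sample. This gives
$$\mathbb E\Delta\le\sqrt{\frac{2\pi h}n}\sum_y\sqrt{\mathbb E\lambda_y^2}\le\sqrt{\frac{2\pi hv}n}.$$

The losses of $\boldsymbol f$ and $\boldsymbol f^*$ differ by at most $\sum_y\lambda_y$. Their centered difference thus has variance at most $v$ and absolute value at most $2U$. For such a class, Bousquet's inequality [20] states that, with probability at least $1-e^{-t}$,
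$$\Delta\le\mathbb E\Delta+\sqrt{2t(v+4U\mathbb E\Delta)/n}+2Ut/(3n).$$
Since $\sqrt{8tU\mathbb E\Delta/n}\le\mathbb E\Delta+2Ut/n$, the claim follows. □

*Proof of Theorem 4.* For Eq. (3) we may take $\lambda_y=\alpha+2|u_y|$, so that $\lambda_y^2\le5(\alpha^2+u_y^2)$. We have $\mathbb E\alpha^2=1/\mu$. A set of size $j$ satisfies $\sum_y(\mathbb I[y\in\bar Y]-j/K)^2=j(K-j)/K$. Therefore
$$K\sum_y\mathbb Eu_y^2\le\frac{\kappa b^2}{\nu^2}\sum_{j\le b}\frac{jp_j}{K-j}+K\sum_{B\in\mathcal B_L}\frac{L^2}{q(B)^2}\sum_{j\in B}jp_j=V-\frac{K^2}\mu .$$
Apply Lemma 9 with $v=5V$, and use $\sqrt{10\pi}<6$. □

## Appendix D: The Proofs of Theorem 5 and Corollary 6

### D.1 Upper Bound

If $n\mu<h$, then $\Psi_1=K$, which bounds the error of any classifier. Otherwise choose $L$ and $\kappa$ as described after Theorem 5. Such an $L$ exists because $W_r=0$. Theorem 4 bounds the error by
$$6\Psi_1+6\Psi_2+4(L-1)+6LW_L .$$
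Since $W_L\le1$, we have $LW_L\le\Psi_3$. If $L>1$, then $W_{L-1}>1$, so $L-1\le\Psi_3$. This proves the upper bound.

### D.2 A Reduction for Lower Bounds

We use Assouad's method [21] in the following form. For a law $P$ of $(\xi,N)$, with $\xi\in\{\pm1\}$ and $b\le|N|\le K-1$, put
$$a_y(P)=\mathbb E_P\big[\xi\,(\mathbb I[y\in N]-\tfrac12)\big].$$
Let $\bar P$ be the law of one request, whose outcome is $(\xi,\bar Y)$ or failure.

**Lemma 10.** *Let $E_1,\dots,E_d$ be disjoint sets of labels. Let the laws $P_\omega$, $\omega\in\{\pm1\}^d$, satisfy $a_y(P_\omega)=\omega_ka_y^0$ for $y\in E_k$, and put $A=\sum_k\sum_{y\in E_k}|a_y^0|$. If $\chi^2(\bar P_{\omega'}\|\bar P_\omega)\le h/(2n)$ whenever $\omega$ and $\omega'$ differ in one coordinate, then $\mathcal M_n\ge A/2$.*

*Proof.* Take the MAE loss, $\mathcal X=\{1,\dots,h\}\times\{\pm1\}$, and the class
$$f_y(i,\xi)=(1-\xi\tau_{iy})/2,\qquad\tau\in[-1,1]^{h\times K}.$$
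On $t$ points, $t_i$ of which have first coordinate $i$, its Rademacher complexity is at most $\sum_i\sqrt{t_i}/(2t)\le\sqrt{h/t}$. Thus (A2) holds.

For $\Omega\in\{\pm1\}^{h\times d}$ with rows $\Omega_i$, draw $i$ uniformly and then $(\xi,N)\sim P_{\Omega_i}$. The risk is $K/2-h^{-1}\sum_{i,y}\tau_{iy}a_y(P_{\Omega_i})$. The error of an output $\hat\tau$ is therefore at least
$$\frac1h\sum_i\sum_k\sum_{y\in E_k}\big(|a_y^0|-a_y^0\,\Omega_{ik}\hat\tau_{iy}\big).$$

Reveal $i$ to the learner even on failure. Since $\mathrm{KL}\le\chi^2$, two matrices that differ in one entry give sample laws with KL divergence at most $n\cdot h^{-1}\cdot h/(2n)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\Omega$, this implies $|\mathbb E[\Omega_{ik}\hat\tau_{iy}]|\le1/2$. The average error is thus at least $A/2$. □

### D.3 The Constructions

Each construction has a parameter $\theta$. We take the largest $\theta\le1/2$ for which the stated bound on $\chi^2$ is at most $h/(2n)$. When the sets $E_k$ are pairs, we give the two labels of $E_k$ the signs $\sigma_y=\omega_k$ and $\sigma_{y'}=-\omega_k$.

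**Step 1: the term $\Psi_1$.** Fix $N$ of size $b$. Let $d=1$, $E_1=\mathcal Y$ and $\mathbb E\xi=\omega\theta$. Then $A=K\theta/2$. A request succeeds with probability $\mu$, so
$$\chi^2=\frac{4\mu\theta^2}{1-\theta^2}\le\frac{16}3\mu\theta^2 .$$
Lemma 10 gives $\mathcal M_n\ge c\Psi_1$. The same argument, with $\mu=1$, applies to fully labeled data.

**Step 2: the term $\Psi_2$ for $r>K/2$.** From now on $\xi$ is uniform. Take $d=\lfloor K/2\rfloor\ge\max\{b,K/3\}$ pairs. Form $N$ by choosing $b$ pairs uniformly and then, independently, one label from each, where $y$ is chosen with probability $(1+\theta\xi\sigma_y)/2$. Then $a_y=b\theta\sigma_y/(2d)$ and $A=b\theta$.

A returned set of size $j\le b$ has the same description with $j$ pairs. It meets a given pair with probability $j/d$, so
$$\chi^2=\sum_{j\le b}p_j\frac jd\cdot\frac{4\theta^2}{1-\theta^2}\le16\theta^2\nu .$$
Hence $\mathcal M_n\ge cb\min\{1,\sqrt{h/(n\nu)}\}\ge c\Psi_2$.

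**Step 3: the term $\Psi_2$ for $r\le K/2$.** Take $r$ disjoint groups of $g=2\lfloor K/(2r)\rfloor\ge K/(2r)$ labels, and split each group into pairs. Given $\xi$, choose one relevant label from each group independently, where $y$ is chosen with probability $(1-\theta\xi\sigma_y)/g$. Then $a_y=\theta\sigma_y/g$ and $A=r\theta$.

Given $\xi$ and $s=j\le b$, a set $\bar Y$ of size $j$ has probability
$$\binom bj^{-1}\prod_{\text{groups }G}\ \frac1g\sum_{y\in G\setminus\bar Y}(1-\theta\xi\sigma_y).$$
Flip the signs of one pair in a group $G$, and let $D=|\bar Y\cap G|\le g-1$. The probability changes only if $\bar Y$ contains exactly one label of that pair. Its relative change is then at most $4\theta/(g-D)$.

The law of $\bar Y\cap G$ is a mixture over the relevant label of $G$, so it is at most $3/2$ times its law at $\theta=0$. At $\theta=0$ and given $D$, the pair is split with probability $2D(g-D)/(g(g-1))$. The conditional $\chi^2$ divergence is therefore at most
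$$\frac{48\theta^2}{g(g-1)}\,\mathbb E\frac D{g-D}.$$

The variable $D$ is hypergeometric, with $j$ draws from $b$ labels of which $g-1$ are marked. The identity $\binom{g-1}D\frac D{g-D}=\binom{g-1}{D-1}$ and Vandermonde's identity give
$$\mathbb E\frac D{g-D}\le\binom b{j-1}\Big/\binom bj=\frac j{b-j+1}.$$
Also $\mathbb E[D/(g-D)]\le\mathbb ED=(g-1)j/b\le j/r$. Since $\max\{b-j+1,r\}\ge(K-j)/2$, the expectation is at most $2j/(K-j)$.

Sizes $j>b$ always fail. Averaging over $j$ gives $\chi^2\le192\theta^2\nu/g^2$. Hence
$$\mathcal M_n\ge c\min\big\{r,K\sqrt{h/(n\nu)}\big\}\ge c\Psi_2 .$$

**Step 4: the term $\Psi_3$.** Let $\mathcal C\subseteq\mathcal B_L$ be nonempty, let $J$ be the largest size in its blocks, and suppose that all these blocks lie in $[J/4,J]$. With $Q=\sum_{B\in\mathcal C}1/q(B)$, we claim that
$$\mathcal M_n\ge cL\min\big\{1,\sqrt{KhQ/n}\big\}. \tag{8}$$

If $Q<\infty$, put $c_B=\theta/(4Qq(B))$. Otherwise put $c_B=\theta/4$ on one block with $q(B)=0$, and $c_B=0$ on the others. In both cases $\sum_Bc_B=\theta/4$.

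For $z\in\{\pm1\}$, define a law of $m$ as follows. For each $B\in\mathcal C$, place mass $c_B(1+z)$ at $\max B$ and mass $c_B(1-z)$ at $\min B-1$. Divide the remaining mass equally between $b$ and $J$. This law has three properties:

- The mean of $m$ is $zL\theta/4$ plus a term that does not depend on $z$.
- For $b<j\le J$, we have $\Pr(m\ge j)\in[1/4,3/4]$.
- Reversing $z$ changes $\Pr(m\ge j)$ by $2c_B$ if $j\in B\in\mathcal C$, and leaves it unchanged otherwise.

Take $d=\lfloor K/J\rfloor$ disjoint sets $E_k$ of $J$ labels. Draw $k$ uniformly, draw $m$ from the law with $z=\xi\omega_k$, and let $N$ be a uniform $m$-subset of $E_k$. Then $a_y=\omega_kL\theta/(4dJ)$ for $y\in E_k$, so $A=L\theta/4$.

Reveal $(\xi,k,s)$ in every request, which can only increase $\chi^2$. A successful request returns a uniform $s$-subset of $E_k$ whatever $z$ is. Only the success indicator therefore depends on $\omega$. Using $\sum_{j\in B}p_j\le4q(B)/J$ and $dJ\ge K/2$, we obtain
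$$\chi^2\le\frac1d\sum_{B\in\mathcal C}\sum_{j\in B}p_j\frac{4c_B^2}{3/16}\le\frac{512}{3K}\sum_{B\in\mathcal C}q(B)c_B^2\le\frac{11\theta^2}{KQ}.$$
Lemma 10 now gives (8).

Every block satisfies $\max B\le2\min B$. Partition $\mathcal B_L$ according to the interval $(2^ib,2^{i+1}b]$, $0\le i<\Lambda$, that contains $\min B$. Each nonempty part is an admissible $\mathcal C$, and one part carries at least a fraction $1/\Lambda$ of $\sum_B1/q(B)$. Thus $\mathcal M_n\ge cL\min\{1,W_L/\sqrt\Lambda\}$ for every $L$. Together with Steps 1–3, this proves the lower bound for all $n$. If $r\le K/2$, then $\Lambda=1$.

**Step 5: removing $\Lambda$ for large $n$.** Suppose first that some $W_L$ is infinite. For large $n$, the term $\Psi_3$ equals the largest such $L$, and Step 4 gives $\mathcal M_n\ge c\Psi_3$.

Otherwise $p_j>0$ for all $j>b$. The Cauchy–Schwarz inequality gives $L^2/q(B)\le\sum_{j\in B}1/(jp_j)$. Hence $LW_L\le W_1$, and $\Psi_3=W_1$ for large $n$. Let $d=\lfloor K/2\rfloor$. The contribution to $W_1$ of the sizes $j>\max\{b,d\}$ is matched by (8) with $L=1$. It remains to show, when $b<d$, that
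$$\mathcal M_n\ge c\sqrt{KhQ/n},\qquad Q=\sum_{b<j\le d}\frac1{jp_j}.$$

Take $d$ pairs. Let $T_m$ be the uniform law on the sets that contain one label from each of $m$ distinct pairs, and put $\sigma(S)=\sum_{y\in S}\sigma_y$. Let $\Gamma_j=\theta/(Qjp_j)$ for $b<j\le d$, and $\Gamma_j=0$ otherwise. Fix positive numbers $\eta_b,\dots,\eta_d$ with sum one and $\eta_d\ge1/2$. For $|N|=m\in\{b,\dots,d\}$, define
$$P_\omega(N\mid\xi)=\big\{\eta_m+\xi(\Gamma_m-\Gamma_{m+1})\sigma(N)\big\}T_m(N).$$
Since $\sigma(N)$ has mean zero under $T_m$, this is a probability law for small $\theta$, and the law of $m$ does not depend on $\omega$. Summation by parts gives
$$a_y=\frac{\sigma_y}{2d}\sum_{m=b}^dm(\Gamma_m-\Gamma_{m+1})=\frac{\sigma_y\theta}{2d},\qquad\text{so } A=\theta .$$

Under $T_m$, a uniform $j$-subset $\bar Y$ of $N$ has law $T_j$, and $\mathbb E[\sigma(N)\mid\bar Y]=\sigma(\bar Y)$. Given $\xi$, a set $\bar Y$ of size $j\le d$ is therefore returned with probability
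$$p_jT_j(\bar Y)\Big\{\sum_{m\ge j}\eta_m+\xi\Gamma_j\sigma(\bar Y)\Big\}.$$
The expression in braces is at least $1/4$ for small $\theta$. Flipping one pair changes $\sigma(\bar Y)$ by $\pm2$ on an event of $T_j$-probability $j/d$, and leaves it unchanged elsewhere. Hence
$$\chi^2\le\frac{16}d\sum_jjp_j\Gamma_j^2=\frac{16\theta^2}{dQ}.$$
For large $n$, the choice $\theta=\sqrt{dhQ/(32n)}$ is small enough, and Lemma 10 completes the proof of Theorem 5. □

### D.4 The Proof of Corollary 6

Under (4), for large $n$ we have $\Psi_1=K\sqrt{h/(n\mu)}$, $\Psi_2=b\sqrt{h/(n\nu)}$ and $\Psi_3=W_1$. Their sum has order $\sqrt{hV^*/n}$.

Now let $\mu>0$ and $\gamma\ge1$. Then $\Psi_1,\Psi_2\to0$, and $\Psi_3$ is eventually the largest $L$ for which a block of $\mathcal B_L$ has zero probability. This $L$ is at most $\gamma$. It is at least $\lfloor(\gamma+1)/2\rfloor$, because any $2L-1$ consecutive sizes in $\{b+1,\dots,K-1\}$ contain a block of $\mathcal B_L$.

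Finally, if $\mu=0$, then $\Psi_1=K$ and $\mathcal M_n\le K$. □

## Appendix E: The Proofs of Theorems 7 and 8

*Proof of Theorem 7, sufficiency.* Fix $Y$, a size $r\le j\le b$, and $y\notin Z$. If $y\in Y$, then $w_y=0$. Suppose that $y\in N$. Any $i$ given labels of $N$ all lie in $\bar Y$ with probability $(j)_i/(m)_i$. Hence
$$\mathbb E\Big[\mathbb I[y\in\bar Y]\binom{|\bar Y\cap Z_1|}{i-1}\Big]=\binom{r-1}{i-1}\frac{(j)_i}{(m)_i}, \tag{9}$$
and consequently
$$\mathbb Ew_y=\sum_{i=1}^r(-1)^{i-1}\binom ri\frac{(b)_i}{(m)_i}.$$
By inclusion–exclusion, this is the probability that a uniform $b$-subset of $N$ meets the $r$-set $Z_1\cup\{y\}$. Such a subset omits only $m-b\le r-1$ labels of $N$, so the probability is one. Thus DCL is risk-consistent. Its weights are bounded, and Lemma 9 gives the rate.

*Necessity.* Let $j_{\max}$ be the largest size of positive probability, and suppose that $t=\min\{|Z|+1,j_{\max}\}<r$. Fix $y\notin Z$. We claim that no function $w$ satisfies $\mathbb E[w(\bar Y)\mid N]=\mathbb I[y\in N]$ for all admissible $N$.

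If one exists, average it over the permutations that fix $y$ and preserve $Z$. On sets of size $j$, the average has the form $g_j(D)+\mathbb I[y\in\bar Y]\tilde g_j(D)$, where $D=|\bar Y\cap Z|$. When $y\in\bar Y$, we have $D\le t-1$, so $\tilde g_j$ is a linear combination of the functions $\binom D{i-1}$, $1\le i\le t$. The computation in Eq. (9), with $Z$ in place of $Z_1$, gives
$$\mathbb E[w\mid N]=H(m)+\mathbb I[y\in N]\sum_{i=1}^t\frac{C_i}{(m)_i}$$
for some function $H$ and constants $C_i$.

Since $|Z|<b$, both $y\in N$ and $y\notin N$ are possible for each $m\in\{b,\dots,K-1\}$. Thus $\sum_iC_i/(m)_i=1$ at these $r$ values. The monic polynomial $(m)_t\big(1-\sum_iC_i/(m)_i\big)$ then has $r$ roots, although its degree is $t<r$. This proves the claim.

By linear duality, there is a signed measure $\zeta$ on the admissible sets $N$ such that $\sum_N\zeta(N)\Pr(\bar Y\mid N)=0$ for all $\bar Y$, while $\sum_N\zeta(N)\mathbb I[y\in N]\ne0$. No request fails, so summing over $\bar Y$ shows that $\zeta$ has total mass zero. Its normalized positive and negative parts, $\zeta_{+1}$ and $\zeta_{-1}$, induce the same law of $\bar Y$ but different probabilities of $y\in N$.

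Apply Lemma 10 with $d=1$, $E_1=\{y\}$, uniform $\xi$ and $N\sim\zeta_{\xi\omega}$. Here $\chi^2=0$ and $A>0$, and all the distributions satisfy $Y\cap Z=\emptyset$. Hence $\mathcal M_n^Z\ge A/2$ for all $n$. □

*Proof of Theorem 8.* Fix $Y$ and $j\in\mathcal S$. The weights of labels in $Y$ and in $Z$ are exactly $0$ and $1$, so let $y\in N\setminus Z$. Write $w_y=w'+w''$ for the two terms of Eq. (6).

Let $X=|\bar Y\cap((Z_2\setminus\{z\})\cup\{y\})|$, which has the same law as $|\bar Y\cap Z_2|$. We have $w'=k/X$ when $y\in\bar Y$, and $\Pr(y\in\bar Y\mid X)=X/k$. Therefore
$$\mathbb Ew'=\Pr(X\ge1)=\Pr(\bar Y\cap Z_2\ne\emptyset).$$
Given $\bar Y\cap Z_2=\emptyset$, the set $\bar Y$ is uniform in $N\setminus Z_2$, whose size lies between $b-k$ and $b-k+r-1$. The sufficiency argument above, with $b-k$ in place of $b$, gives $\mathbb Ew''=\Pr(\bar Y\cap Z_2=\emptyset)$. Hence $\mathbb Ew_y=1$, and DCL is risk-consistent.

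For the second moments, the identity $\binom kx/(x+1)=\binom{k+1}{x+1}/(k+1)$ and Vandermonde's identity give $\mathbb E[1/(X+1)]\le(m+1)/((k+1)(j+1))$. Thus
$$\mathbb E(w')^2=k\,\mathbb E\big[X^{-1};\,X\ge1\big]\le2k\,\mathbb E\frac1{X+1}\le\frac{2K}j .$$
Since $(j)_i\ge(j!)^{i/j}\ge(j/e)^i$ for $i\le j$, we have $|\phi_{b-k}|\le(1+eK/j)^r\le(4K/j)^r$. Also $\Pr(\bar Y\cap Z_2=\emptyset)\le e^{-jk/K}$. The choice of $k$ then gives
$$\mathbb E(w'')^2\le e^{-j_0k/K}(4K/j_0)^{2r}\le1 .$$
It follows that $\mathbb E[w_y^2\mid Y,s=j]\le6K/j_0$ for every label $y$ and every $j\in\mathcal S$.

For Eq. (5) we may take $\lambda_y=\mathbb I[|\bar Y|\in\mathcal S](1+2|w_y|)/\rho$, so $\mathbb E\lambda_y^2\le35K/(j_0\rho)$. Lemma 9 with $\beta=0$ and $v=35K^3/(j_0\rho)$ gives the upper bound, since $\sqrt{70\pi}<15$.

For the lower bound, note that $\mu=1$ and $\nu=j/(K-j)$. Use Step 1 of Appendix D with $N\supseteq Z$. Use Step 3 with groups of size $g=2\lfloor(K-|Z|)/(2r)\rfloor\ge K/(4r)$ chosen outside $Z$. These steps give the lower bounds $c\min\{r,K\sqrt{h/n}\}$ and $c\min\{r,K\sqrt{h(K-j)/(jn)}\}$. Since $1+\sqrt{(K-j)/j}\ge\sqrt{K/j}$, their average proves the claim. □
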